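# Sharp Hölder Thresholds for Inertial Spectral Projection Methods With Summable Weights

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The derivative-free methods DAIS1 and DAIS2 of Awwal et al. compute their Barzilai–Borwein parameters from the current iterate and an inertial point. The inertial weights cancel on affine problems, and the known convergence theorem, which assumes Lipschitz continuity, is insensitive to their decay. We show that the weights control how far this assumption can be weakened. For nonincreasing summable weights, we give a necessary and sufficient condition for convergence on all solvable monotone equations with a $\nu$-Hölder mapping. With convex constraints and the original weights $(k+1)^{-2}$, the condition is $\nu\ge5/6$ for DAIS1 and $\nu\ge11/12$ for DAIS2. Without constraints the thresholds are $4/5$ and $9/10$, whereas DAIS1 with the ordinary secant then needs only continuity. On constrained problems with $\nu=5/6$ and the original weights, DAIS1 needs $\exp(\Theta(\varepsilon^{-3}))$ iterations in the worst case to reach residual $\varepsilon$. The ordinary secant needs $O(\varepsilon^{-24/5})$.

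**INDEX TERMS** Hölder continuity, inertial step, iteration complexity, monotone equations, projection method, spectral parameter.

## I. INTRODUCTION

We work in $\mathbb R^n$ with the Euclidean norm, and $P_\Lambda$ denotes the projection onto a nonempty closed convex set $\Lambda$.

*Definition 1:* We call $Q:\mathbb R^n\to\mathbb R^n$ monotone if $\langle Q(x)-Q(y),x-y\rangle\ge0$ for all $x,y$, and strictly monotone if the inequality is strict for $x\ne y$.

*Definition 2:* Let $0<\nu<1$. We call $Q$ $\nu$-Hölder with constant $H$ if $\|Q(x)-Q(y)\|\le H\|x-y\|^\nu$ whenever $\|x-y\|\le1$.

For a continuous monotone $Q$, the problem is to find
$$x^*\in\Lambda\quad\text{with}\quad Q(x^*)=0.\tag{1}$$

Zhang and Zhou [4] combined the hyperplane projection of Solodov and Svaiter [2] with the spectral parameter of Barzilai and Borwein (BB) [3]. Constrained versions followed in [5] and [6]. These methods take the secant through $x_k$ and $x_{k-1}$. Awwal, Kumam, Wang, Huang and Kumam [1] replaced $x_{k-1}$ by the inertial point
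$$w_k=x_k+\alpha_k(x_k-x_{k-1}),\tag{2}$$
where $\alpha_k\to0$. They proved convergence of the resulting methods, DAIS1 and DAIS2, for Lipschitz mappings, and reported good numerical results with $\alpha_k=(k+1)^{-2}$.

It is now known that many projection methods need only continuity; see Ou and Li [7], Jin, Wang and Deng [8, Theorem 2.1], and Hamiss, Alshahrani and Syed [9]. These results rely on a uniform descent constant, which is assumed or enforced by a safeguard. The methods of [1] have no safeguard, and their spectral parameters can tend to zero when $Q$ is not Lipschitz. For convex minimization, Oikonomidis et al. [10] and Ou and Themelis [11] allow vanishing secant-based steps and obtain convergence for every Hölder exponent. Their estimates use consecutive iterates, while the secant in [1] is shorter by the factor $\alpha_k$.

**Question:** How much regularity do DAIS1 and DAIS2 need, and how does it depend on the inertial weights?

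We consider the three classes of solvable problems in Table 1, each taken over all dimensions. For DAIS$j$, $j\in\{1,2\}$, and the pair $(a,b)$ attached to the class, put
$$\theta=j(1-\nu),\qquad q=\frac{b\theta}{1-a\theta},\tag{3}$$
with $q=\infty$ if $a\theta\ge1$. For nonincreasing summable weights in $(0,1]$, we prove that the method converges on all $\nu$-Hölder problems of the class if and only if
$$\sum_k\alpha_k^{\min\{q,1\}}=\infty .\tag{4}$$
For $\alpha_k=(k+1)^{-p}$ with $p>1$, this means $\nu\ge1-\dfrac1{j(a+bp)}$.

**TABLE 1.** The classes, and the least admissible exponent for $\alpha_k=(k+1)^{-2}$.

| Class | Problems | $(a,b)$ | DAIS1 | DAIS2 |
|---|---|---|---|---|
| $\mathcal S$ | strictly monotone, $\Lambda=\mathbb R^n$ | $(1,1)$ | $2/3$ | $5/6$ |
| $\mathcal M$ | monotone, $\Lambda=\mathbb R^n$ | $(1,2)$ | $4/5$ | $9/10$ |
| $\mathcal C$ | monotone, any $\Lambda$ | $(2,2)$ | $5/6$ | $11/12$ |

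The criterion holds without summability when $q\le1$. For DAIS1 it also holds without summability on $\mathcal S$ when $\nu\ge1/3$, and on $\mathcal M$ when $\nu\ge1/2$. To our knowledge, neither direction was known for these methods.

Section II proves the convergence results. Section III constructs the matching counterexamples and compares worst-case iteration counts with and without inertia. Section IV concludes.

## II. THE ALGORITHMS AND THEIR CONVERGENCE WITHOUT LIPSCHITZ CONTINUITY

The following assumption is in force throughout.

*Assumption 1:* The mapping $Q$ is continuous and monotone, and (1) has a solution $x^*$.

We restate the algorithms of [1] with zero tolerance, allowing any nonzero real weights.

**Algorithm 1 (DAIS1).** Choose $x_{-1}\ne x_0$ in $\Lambda$, $\kappa,r>0$, $\sigma,\varrho\in(0,1)$ and $c\ge1$. For $k=0,1,\dots$:

**Step 1.** Stop if $Q(x_k)=0$.

**Step 2.** With $w_k$ from (2) and $y_k=Q(w_k)-Q(x_k)+r(w_k-x_k)$, compute
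$$\mu_k=\frac{\|w_k-x_k\|^2}{\langle y_k,w_k-x_k\rangle}.\tag{5}$$

**Step 3.** Let $v_k$ be the first of the trial points $v=x_k-\kappa\varrho^m\mu_kQ(x_k)$, $m=0,1,\dots$, for which
$$\langle Q(v),x_k-v\rangle\ge\sigma\|x_k-v\|^2\min\{1,\|Q(v)\|^{1/c}\}.\tag{6}$$

**Step 4.** Stop if $Q(v_k)=0$. Otherwise set
$$\ell_k=\frac{\langle Q(v_k),x_k-v_k\rangle}{\|Q(v_k)\|},\qquad x_{k+1}=P_\Lambda\Big[x_k-\ell_k\frac{Q(v_k)}{\|Q(v_k)\|}\Big].\tag{7}$$

**Algorithm 2 (DAIS2).** Proceed as in Algorithm 1, with (5) replaced by
$$\mu_k=\frac{\langle y_k,w_k-x_k\rangle}{\|y_k\|^2}.\tag{8}$$

*Remark 1:* The choice $\alpha_k\equiv-1$ gives $w_k=x_{k-1}$, which we call the *ordinary secant*. If $Q$ is affine, then $\alpha_k$ cancels from (5) and (8). Any effect of the inertial step is therefore nonlinear.

A run *fails* if it is infinite and does not converge to a solution. A method *converges* on a problem if no run fails. Fix $R\ge\|x_0-x^*\|$ and write
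$$s_k=\|x_k-x_{k-1}\|,\qquad e_k=\frac{x_k-x_{k-1}}{s_k},\qquad u_k=\|w_k-x_k\|=|\alpha_k|s_k.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants independent of $k$. The first two lemmas adapt standard arguments from [1] and [2].

*Lemma 1:* Both algorithms are well defined, $\{x_k\}$ and $\{v_k\}$ are bounded, and
$$r^{j-1}(u_k/\|y_k\|)^j\le\mu_k\le1/r,\tag{9}$$
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\ell_k^2-2\ell_k\frac{\langle Q(v_k),v_k-x^*\rangle}{\|Q(v_k)\|}.\tag{10}$$
Moreover, $\sum\ell_k^2\le R^2$ and $s_{k+1}\ge\ell_k^2/(2R)$. If $\Lambda=\mathbb R^n$, then $s_{k+1}=\ell_k$.

*Proof:* Suppose $s_k>0$. Monotonicity and the Cauchy–Schwarz inequality give $ru_k^2\le\langle y_k,w_k-x_k\rangle\le u_k\|y_k\|$, hence (9). Step 3 terminates by continuity, and $\ell_k>0$ by (6). Dropping the nonexpansive projection in (7) and expanding the square gives (10).

The inner product in (10) is nonnegative. Hence $\|x_k-x^*\|\le R$, $\sum\ell_k^2\le R^2$, and
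$$s_{k+1}\ge\|x_k-x^*\|-\|x_{k+1}-x^*\|\ge\ell_k^2/(2R)>0 .$$
The bound $\|v_k-x_k\|\le\kappa\|Q(x_k)\|/r$ shows that $\{v_k\}$ is bounded. The last assertion follows from (7). □

*Lemma 2:* Let $M\ge1$ bound all $\|Q(v_k)\|$. Suppose that $\|Q(x_k)\|\ge\varepsilon$, that $0<\omega\le\varepsilon/2$, and that $\|Q(x)-Q(x_k)\|\le\varepsilon/2$ whenever $\|x-x_k\|\le\omega$. Then either $\ell_k\ge\sigma\varrho^2\omega^2/M$, or
$$v_k=x_k-\kappa\mu_kQ(x_k),\qquad\|Q(v_k)\|\ge\frac\varepsilon2,\qquad\frac13\le\frac{\ell_k}{\kappa\mu_k\|Q(x_k)\|}\le1.\tag{11}$$

*Proof:* If $\|x_k-v_k\|\ge\varrho\omega$, the first alternative follows from (6).

Every trial point $v$ within distance $\omega$ of $x_k$ passes the test (6), because
$$\langle Q(v),x_k-v\rangle\ge\tfrac12\|Q(x_k)\|\,\|x_k-v\|\ge\|x_k-v\|^2.$$
So if $\|x_k-v_k\|<\varrho\omega$, then $v_k$ is the first trial point. The same display and $\frac12\le\|Q(v_k)\|/\|Q(x_k)\|\le\frac32$ give the rest of (11). □

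*Lemma 3:* On a failing run, $\varepsilon=\inf_k\|Q(x_k)\|$ is positive, (11) holds for all large $k$, and $\sum\ell_k^b<\infty$.

*Proof:* If $\varepsilon=0$, some cluster point of $\{x_k\}$ solves (1). Using it as $x^*$ in (10) shows that the run converges. Hence $\varepsilon>0$. By uniform continuity on bounded sets, one $\omega$ serves for all $k$ in Lemma 2. Since $\ell_k\to0$, (11) eventually holds.

The case $b=2$ is in Lemma 1. In class $\mathcal S$, the points $v_k$ eventually lie in a compact set on which $\|Q\|\ge\varepsilon/2$. The quotient in (10) has a positive minimum on this set, so $\sum\ell_k<\infty$. □

*Theorem 1:* Let $Q$ be $\nu$-Hölder with constant $H$, let $a\theta<1$, and let $|\alpha_k|\le1$ be nonincreasing. If $0<\varepsilon\le1$ and $\|Q(x_m)\|\ge\varepsilon$ for $0\le m\le k$, then
$$\ell_k\gtrsim\min\Big\{\varepsilon^{2/\nu},\ \big(\varepsilon|\alpha_k|^\theta\big)^{1/(1-a\theta)}\Big\}.\tag{12}$$
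The constant depends only on $\nu,H,R,s_0$ and $\kappa,r,\sigma,\varrho$. In particular, DAIS$j$ converges if $\sum|\alpha_k|^q=\infty$.

*Proof:* Subdividing segments extends the Hölder inequality to any bounded distance. Hence $M\lesssim1$ and $\|y_k\|\lesssim u_k^\nu$. With $\ell_{-1}=1$, Lemma 1 gives
$$\mu_k\gtrsim u_k^\theta\gtrsim|\alpha_k|^\theta\ell_{k-1}^{a\theta}.$$
Apply Lemma 2 with $\omega\asymp\varepsilon^{1/\nu}$. For some $c_1\in(0,1]$ we obtain
$$\ell_k\ge\min\{c_1\varepsilon^{2/\nu},\ L_k^{1-a\theta}\ell_{k-1}^{a\theta}\},\qquad L_k=(c_1\varepsilon|\alpha_k|^\theta)^{1/(1-a\theta)}.$$
The second entry is at least $\min\{L_k,\ell_{k-1}\}$. Since $L_k$ is nonincreasing, induction proves (12). On a failing run, (12) gives $\ell_k^b\gtrsim|\alpha_k|^q$, so Lemma 3 forces $\sum|\alpha_k|^q<\infty$. □

For DAIS1, monotonicity gives more than Theorem 1. The next proof starts from a Hölder analogue of the decrease of the extragradient residual, which Gorbunov, Loizou and Gidel [12] proved for Lipschitz mappings.

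*Theorem 2:* Let $\alpha_k\in(0,1]$ be nonincreasing with $\sum\alpha_k=\infty$. Then DAIS1 converges on all $\nu$-Hölder problems in $\mathcal S$ if $\nu\ge1/3$, and on all those in $\mathcal M$ if $\nu\ge1/2$.

*Proof:* In both cases $\nu\ge b/(b+2)$. Suppose that a run fails, and consider only large $k$. By Lemma 3, $s_{k+1}\asymp\mu_k$ and $\sum s_k^b<\infty$. Write $g_k=Q(x_k)$ and $\hat g_k=Q(v_k)$, so that $e_{k+1}=-\hat g_k/\|\hat g_k\|$. Put
$$A_k=\|g_k-\hat g_k\|,\qquad B_k=\|g_{k+1}-\hat g_k\|,\qquad D_k=\langle g_{k+1}-g_k,e_{k+1}\rangle\ge0 .$$

The vector $x_{k+1}-v_k$ is the component of $\kappa\mu_kg_k$ orthogonal to $\hat g_k$, so its norm is at most $\kappa\mu_kA_k$. Thus $B_k\lesssim(s_{k+1}A_k)^\nu$. Young's inequality and $2\nu/(1-\nu)\ge b$ give
$$B_k^2\le\tfrac12A_k^2+O(s_{k+1}^b).$$
Now sum the identity
$$\|g_{k+1}\|^2-\|g_k\|^2=B_k^2-A_k^2-2\|\hat g_k\|D_k .$$
Since $\|\hat g_k\|\ge\varepsilon/2$, we obtain $\sum(A_k^2+B_k^2+D_k)<\infty$. It follows that $T_k=\|e_{k+1}-e_k\|\lesssim A_k+B_{k-1}$ is also square summable.

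Let $X_k=u_k/s_{k+1}$ and $Y_k=Q(w_k)-g_k$. By (9), $X_k\lesssim\|y_k\|\to0$. Monotonicity between $x_{k+1}$ and $w_k=x_k+u_ke_k$ reads
$$\langle Y_k,e_{k+1}-X_ke_k\rangle\le\langle g_{k+1}-g_k,e_{k+1}-X_ke_k\rangle .$$
Once $X_k\le1/2$, this implies
$$\langle Y_k,e_k\rangle\le D_k+2T_k(\|Y_k\|+A_k+B_k).$$
By (5), $X_k\asymp u_k/\mu_k=ru_k+\langle Y_k,e_k\rangle$. Hence $X_k\lesssim u_k+\|Y_k\|^2+Z_k$ for a summable sequence $Z_k$.

Put $\gamma=b/(b+1)\le\min\{1,2\nu\}$. Then
$$u_k+\|Y_k\|^2\lesssim u_k^\gamma=X_k^\gamma s_{k+1}^\gamma.$$
Young's inequality yields $X_k\le\frac12X_k+O(s_{k+1}^b+Z_k)$, so $\sum X_k<\infty$.

On the other hand, $t\ge1+\log t$ for $t>0$, and $s_{k+1}\le1$. Therefore
$$X_k=\alpha_k\frac{s_k}{s_{k+1}}\ge\alpha_k+\alpha_{k+1}\log\frac1{s_{k+1}}-\alpha_k\log\frac1{s_k}.$$
Summing gives $\sum\alpha_k<\infty$, a contradiction. □

*Theorem 3:* Under Assumption 1 alone:

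(i) DAIS1 converges if $\Lambda=\mathbb R^n$, $|\alpha_k|\le1$ and $\inf|\alpha_k|>0$. This includes the ordinary secant.

(ii) Both methods converge for every $\Lambda$ if $\alpha_k=\|Q(x_k)\|/s_k$, which gives the secant the length used in Steffensen's method [13].

*Proof:* Suppose that a run fails. In (i), $s_k\to0$ and hence $y_k\to0$. By (9) and (11), $s_{k+1}\gtrsim s_k/\|y_k\|$, so $s_k$ eventually increases, which is impossible. In (ii), $u_k\ge\varepsilon$ and $y_k$ is bounded. Then (9) and (11) give $\ell_k\gtrsim1$, contrary to Lemma 1. □

## III. WORST-CASE PROBLEMS AND COMPARISON

Following a classical strategy for counterexamples (see Powell [14]), we prescribe an orbit and then build a mapping that generates it. We start from a Lipschitz mapping and alter its values at the inertial points, keeping its values at all $x_k$ and $v_k$.

We use the fact that a Lipschitz mapping is monotone if the symmetric part of its Jacobian is positive semidefinite almost everywhere. The parameters $\kappa,r,\sigma,\varrho,c$ are arbitrary, and $\mathrm i$ is the imaginary unit.

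*Lemma 4:* There are Lipschitz monotone mappings $\Phi_1,\Phi_2$ of $\mathbb C=\mathbb R^2$ with $|\Phi_j|\le4$, $\Phi_j(0)=0$, $\Phi_1(1)=1$ and $\Phi_2(1)=\mathrm i$.

*Proof:* Let $\Phi_1$ be the projection onto the unit disk. With $t=\min\{1,(|z|-1)_+\}$, let
$$\Phi_2(z)=\big(3t/|z|+\mathrm i(1-t^2)\big)z,\qquad\Phi_2(0)=0.$$
In the polar frame, the symmetric part of its Jacobian is zero for $|z|<1$ and $\operatorname{diag}(0,3/|z|)$ for $|z|>2$. In between, it is
$$\begin{pmatrix}3&-|z|t\\-|z|t&3t/|z|\end{pmatrix},$$
with determinant $t(9-|z|^3t)/|z|>0$. The other properties are immediate. □

*Lemma 5:* Fix a class, a method, an exponent $\nu$ with $a\theta<1$, and weights $\alpha_k\in(0,1]$. There are constants $\delta\in(0,1)$ and $C_0$, depending only on $\kappa,r,c$, with the following property.

Let $k_0\ge1$, $N\le\infty$, $h,\Gamma>0$ and a positive nonincreasing sequence $\{t_k\}_{k\ge k_0}$ satisfy
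$$t_{k_0}\le h\le\delta,\qquad k_0h^b+\sum_{k\ge k_0}t_k^b\le\delta,\qquad\alpha_k\le\delta t_k^b\quad(k\ge k_0),\tag{13}$$
$$h\alpha_k^\theta\le\Gamma t_k^{1-a\theta}\qquad(k_0\le k<N).\tag{14}$$
Then the class contains a problem in $\mathbb R^3$, with solution $0$ and $\nu$-Hölder constant $C_0(h+\Gamma^{1/j})$, on which the run from $x_{-1}=(\frac12,0,0)$ and $x_0=(1,0,0)$ satisfies
$$\|Q(x_k)\|\ge\frac{rh}{2\kappa}\qquad(0\le k<N).$$
The mapping is Lipschitz if $N<\infty$. In class $\mathcal S$ it is strongly monotone, and in class $\mathcal C$ the feasible set is $\mathbb R^3_+$.

*Proof:* We decrease $\delta$ finitely many times in the course of the proof.

*Part 1: Step lengths.* Let $k_1=k_0+\lceil8h^{1-b}\rceil$. Set $h_k=h$ for $k\le k_1$, and
$$h_{k+1}=\max\Big\{t_{k+1},\frac{h_k}{1+h_k^{b-1}}\Big\}\qquad(k\ge k_1).$$
This sequence is nonincreasing, and $h_k\ge t_k$ for $k\ge k_0$. Whichever entry attains the maximum, $h_{k+1}^b\le t_{k+1}^b+h_k-h_{k+1}$. Hence
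$$h_k\le(1+h_k^{b-1})h_{k+1}\le2h_{k+1},\qquad\sum_kh_k^b\le12\delta.\tag{15}$$

*Part 2: The orbit.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. The orbit lies in $\mathbb C\times\{0\}$ and starts at $x_0=1$.

In class $\mathcal S$, set $v_k=x_{k+1}=(1-h_k)x_k$.

In the other two classes, put $\varphi_k=\arcsin h_k$, $v_k=e^{-\mathrm i\varphi_k}x_k$ and
$$\zeta_k=1-\cos\varphi_k\,e^{-\mathrm i\varphi_k}(1-e^{-\mathrm i\varphi_k})=1-\mathrm ih_k-\tfrac32h_k^2+O(h_k^3).$$
Set $x_{k+1}=\zeta_kx_k$ in class $\mathcal M$, and $x_{k+1}=(\operatorname{Re}\zeta_k)x_k=P_{\mathbb R^3_+}[\zeta_kx_k]$ in class $\mathcal C$.

Let $R_k=|x_k|$. Note that $|\zeta_k|=1-h_k^2+O(h_k^3)$. For small $\delta$, all three classes therefore satisfy
$$R_k\downarrow R_\infty\ge\tfrac34,\qquad\tfrac12h_k^b\le R_k-R_{k+1}\le2h_k^b,\qquad s_{k+1}\le2h_k^a.\tag{16}$$

Define $w_k$ by (2). From (13), (15) and (16),
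$$u_k\le8\alpha_kh_k^a\le8\delta h_k^{a+b}\qquad(k\ge k_0).\tag{17}$$
The inequality $|w_k|\ge R_k-\alpha_k(R_{k-1}-R_k)$ and the choice of $k_1$ give
$$|w_k|\ge R_k-2h^b\ge R_{k_1}+2h\qquad(k<k_0).\tag{18}$$

*Part 3: A Lipschitz mapping $F$.* Let $\eta\in(0,r]$, to be chosen below. Denote by $\bar\mu_k$ the value of (5) or (8) computed with $F$ at the prescribed points $x_k,w_k$.

In class $\mathcal S$, take $F(x)=\eta x$. Then $1/\bar\mu_k=r+\eta$.

In the other classes, put $\psi_k=\tan(\varphi_k/2)\in[h_k/2,h_k]$. Define a function $\psi$ to be $0$ on $[0,R_\infty]$ and $\psi_0$ on $[1,\infty)$. On $[R_{k+1},R_k]$, let it equal $\psi_{k+1}$ on the lower third and $\psi_k$ on the upper third, and interpolate linearly. By (15),
$$0\le\psi_k-\psi_{k+1}\le h_k-h_{k+1}\le h_k^2,$$
so $\psi$ is nondecreasing and $6$-Lipschitz. Take
$$F(z,\xi)=\eta\big((\mathrm i+\psi(|z|))z,\ \xi\big).$$
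This mapping is $8\eta$-Lipschitz, and the symmetric part of its Jacobian is at least $\eta\psi(|z|)I$.

By (16)–(18), $\psi(|w_k|)=\psi_k$ for every $k$. Thus $F(w_k)-F(x_k)=\eta(\mathrm i+\psi_k)(w_k-x_k)$, and
$$\frac1{\bar\mu_k}=r+\eta\psi_k+\frac{(j-1)\eta^2}{r+\eta\psi_k}.$$

In every class, $1/\bar\mu_k$ lies in $[r,3r]$, is nonincreasing in $k$, and is constant for $k\le k_1$. Using the intermediate value theorem, choose $\eta$ with $\kappa\eta\bar\mu_0=h$. Then $rh\le\kappa\eta\le3rh$. The spectral parameters we wish to enforce are
$$\mu_k^*=\frac{h_k}{\kappa\eta}\le\bar\mu_k,$$
with equality for $k\le k_1$.

We check that Steps 3 and 4, applied with $F$ and $\mu_k^*$, generate the orbit. The first trial point is $v_k$. In classes $\mathcal M$ and $\mathcal C$ this follows from $h_k(\mathrm i+\psi_k)=1-e^{-\mathrm i\varphi_k}$, and there $F(v_k)=e^{-\mathrm i\varphi_k}F(x_k)$. In all classes,
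$$\langle F(v_k),x_k-v_k\rangle\ge\tfrac12\|F(x_k)\|\,\|x_k-v_k\|\ge\frac r{2\kappa}\|x_k-v_k\|^2.$$
For small $\delta$ we have $\|F(v_k)\|^{1/c}\le(2\eta)^{1/c}\le r/(2\kappa)$, so (6) accepts $v_k$. Formula (7) then returns the prescribed $x_{k+1}$. Also $\|F(x_k)\|\ge\eta R_k\ge rh/(2\kappa)$.

*Part 4: Separation.* We claim that $|x_l-x_k|\ge h_k^a/6$ for $l>k\ge0$. In classes $\mathcal S$ and $\mathcal C$ this follows from (16), since $a=b$.

In class $\mathcal M$, step $m$ turns clockwise through an angle in $[h_m/2,3h_m/2]$. If $\sum_{m=k}^{l-1}h_m\le1$, then
$$|x_l-x_k|\ge\tfrac34\sin(h_k/2)\ge h_k/6.$$
Otherwise, let $l'\le l$ be the first index with $\sum_{m=k}^{l'-1}h_m>1$. By (15), $h_m\ge h_k/\exp(1)\ge h_k/3$ for $k\le m<l'$. Therefore
$$R_k-R_l\ge\frac12\sum_{m=k}^{l'-1}h_m^2\ge\frac{h_k}6,$$
which proves the claim.

The open balls $U_k$ with centres $x_k$ and radii $\rho_k=h_k^a/24$ are thus pairwise disjoint. On $U_k$, the symmetric part of the Jacobian of $F$ is at least
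$$\tfrac14\eta h_k^{b-1}I.\tag{19}$$
For $b=2$, this uses $\psi\ge\psi_k-6\rho_k\ge h_k/4$.

The remaining evaluation points are located as follows.

- For $l\ge k_0$, (17) gives $u_l\le\rho_l/2$, so $w_l\in U_l$.
- For $l<k_0$, (18) places $w_l$ outside every $U_k$ with $k>k_1$.
- In classes $\mathcal S$ and $\mathcal M$, $|v_l-x_{l+1}|=O(h_l^2)$, so $v_l\in U_{l+1}$. Moreover, $v_l-x_{l+1}\perp e_{l+1}$ by (7).
- In class $\mathcal C$, $v_l$ lies in no $U_k$. Indeed, $|\operatorname{Im}v_l|\ge3h_k/4$ for $l\le k$, and $|v_l|\le R_k-h_k^2/2$ for $l>k$.

*Part 5: Perturbation.* Let $E_k:\mathbb C\to\mathbb R^3$ be the real-linear isometry with $E_k1=e_k$ and $E_k\mathrm i=(0,0,1)$. Let $\chi(t)=\min\{1,(2-2t)_+\}$. For amplitudes $\lambda_k\ge0$, define
$$G_k(x)=\lambda_ku_k\,\chi\Big(\frac{\|x-x_k\|}{\rho_k}\Big)E_k\Phi_j\Big(\frac{E_k^\top(x-x_k)}{u_k}\Big),\qquad Q=F+\sum_{k_1<k<N}G_k.$$
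By Part 4, $Q=F$ at $0$, at all $x_l$ and $v_l$ with $l\ge0$, and at $w_l$ for $l\le k_1$.

For $k_1<k<N$, the difference $Q(w_k)-F(w_k)$ equals $\lambda_ku_ke_k$ if $j=1$, and $\lambda_ku_k(0,0,1)$ if $j=2$. The spectral parameter computed from $Q$ therefore satisfies
$$\frac1{\mu_k}=\frac1{\bar\mu_k}+\frac{\lambda_k^j}{r_k^{\,j-1}},$$
where $r_k=r+\eta$ in class $\mathcal S$, and $r_k=r+\eta\psi_k$ otherwise. Choose $\lambda_k$ so that $\mu_k=\mu_k^*$. Since $r_k\le2r$,
$$\lambda_k\le3r(h/h_k)^{1/j}\le3\kappa\eta/h_k.\tag{20}$$
By induction, the algorithm applied to $Q$ follows the prescribed orbit for $k<N$.

*Part 6: Monotonicity and regularity.* Since $\Phi_j$ is monotone, only the derivative of the cutoff can contribute negatively to the symmetric part of the Jacobian of $G_k$. By (17) and (20), this contribution has norm at most
$$8\lambda_ku_k/\rho_k=O(\kappa\delta)\,\eta h_k^{b-1}\le\tfrac18\eta h_k^{b-1}$$
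for small $\delta$. By (19), every finite partial sum of $F+\sum G_k$ is Lipschitz and monotone. In class $\mathcal S$ it is strongly monotone with modulus $\eta/8$. Both monotonicity properties pass to the pointwise limit $Q$.

Each $G_k$ is bounded by $4\lambda_ku_k$ and has Lipschitz constant $O(\lambda_k)$. Its Hölder constant is therefore $O(\lambda_ku_k^{1-\nu})$. By (20), (17) and (14),
$$(\lambda_ku_k^{1-\nu})^j\lesssim\frac h{h_k}u_k^\theta\lesssim h\alpha_k^\theta h_k^{a\theta-1}\le\Gamma.$$
At most two of the $G_k$ contribute to any difference $Q(x)-Q(y)$, and $F$ has Lipschitz constant $O(rh/\kappa)$. This gives the stated Hölder constant. □

*Theorem 4:* Fix a class, a method and $\nu\in(0,1)$, and let $\alpha_k\in(0,1]$ be nonincreasing.

(i) If (4) is false, then for every $H>0$ the method has a failing run on a problem of the class in $\mathbb R^3$ with $\nu$-Hölder constant $H$.

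(ii) Suppose that at least one of the following holds:

- $\sum\alpha_k<\infty$;
- $q\le1$;
- $j=1$, the class is $\mathcal S$ or $\mathcal M$, and $\nu\ge b/(b+2)$.

Then the method converges on all $\nu$-Hölder problems of the class if and only if (4) holds.

*Proof:* (i) If $q>1$, increase $\nu$ until $q=1$. This strengthens the Hölder condition and leaves (4) unchanged, so we may assume $q\le1$. Take
$$t_k=(\alpha_k^q/\delta)^{1/b},\qquad h=\Gamma=t_{k_0},\qquad N=\infty.$$
Then $\alpha_k\le\delta t_k^b$, and (14) holds because $t_k^{1-a\theta}\ge\alpha_k^\theta$. The sequence $t_k^b$ is nonincreasing and summable, so $kt_k^b\to0$. For large $k_0$, condition (13) therefore holds and $C_0(h+\Gamma^{1/j})\le H$. Lemma 5 gives a run whose residuals stay bounded away from zero.

(ii) Necessity is part (i). Suppose that (4) holds. If $q\le1$, Theorem 1 applies. If $q>1$, then $\sum\alpha_k=\infty$, so the third condition holds and Theorem 2 applies. □

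*Remark 2:* Theorem 4 gives Table 1. For DAIS1 with $\alpha_k=(k+1)^{-p}$, the threshold jumps at $p=1$. As $p\downarrow1$, it tends to $1/2$ on $\mathcal S$ and to $2/3$ on $\mathcal M$. At $p=1$ it is at most $1/3$ and $1/2$, respectively.

We now compare iteration counts. Fix $H>0$, and consider all problems of a class with $\nu$-Hölder constant $H$, and all starting points with $\|x_0-x^*\|\le1$ and $s_0=1/2$. Let $N(\varepsilon)$ be the supremum of the number of completed iterations when Step 1 stops at $\|Q(x_k)\|\le\varepsilon$.

*Theorem 5:* Consider either method on $\mathcal M$ or $\mathcal C$, with $\alpha_k=(k+1)^{-p}$, $p>1$ and $(a+2p)\theta\le1$. As $\varepsilon\to0$:

(i) If $(a+2p)\theta<1$, then
$$\varepsilon^{-E}\lesssim N(\varepsilon)\lesssim\varepsilon^{-E}+\varepsilon^{-4/\nu},\qquad E=\frac2{1-(a+2p)\theta}.$$

(ii) If $(a+2p)\theta=1$, then $\log N(\varepsilon)\asymp\varepsilon^{-2/(1-a\theta)}$.

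(iii) For the same $\nu$, the ordinary secant has $N(\varepsilon)\lesssim\varepsilon^{-4/\nu}$.

The lower bounds are attained by Lipschitz mappings, whose Lipschitz constants depend on $\varepsilon$.

*Proof:* Put $\tau=\varepsilon^{2/(1-a\theta)}$, and note that $(1-a\theta)(1-pq)=1-(a+2p)\theta$. If $N$ iterations are completed, Lemma 1 and (12) give
$$\sum_{k<N}\min\{\varepsilon^{4/\nu},\tau(k+1)^{-pq}\}\lesssim1.$$
Bounding every term below by the last one proves the upper bound in (i). If $pq=1$, the second entry is the minimum for $k\ge\varepsilon^{-4/\nu}$, and summing over these indices gives $\log N\lesssim1/\tau$.

For the ordinary secant the factor $(k+1)^{-pq}$ is absent. Since $a\theta<1/2$, we have $\tau\ge\varepsilon^4\ge\varepsilon^{4/\nu}$, and (iii) follows.

For the lower bounds, fix $\Gamma$ with $C_0\Gamma^{1/j}\le H/2$. Set $h=3\kappa\varepsilon/r$ and $k_0=\lfloor\delta/(2h^2)\rfloor$. For a finite $N$, define
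$$t_k=\max\Big\{(\alpha_k/\delta)^{1/2},\ (h\alpha_k^\theta/\Gamma)^{1/(1-a\theta)}\Big\}\qquad(k<N),$$
and $t_k=(\alpha_k/\delta)^{1/2}$ for $k\ge N$. Then (14) holds. Since $p>1$ and $\theta>0$, we have $t_{k_0}=o(h)$ and
$$\sum_{k\ge k_0}t_k^2\le o(1)+C\tau\sum_{k<N}(k+1)^{-pq},$$
with $C$ independent of $\varepsilon$ and $N$. For small $\varepsilon$, (13) thus holds whenever the sum on the right is at most $\delta/(4C\tau)$. Lemma 5 then gives a Lipschitz problem with Hölder constant $H$ and $\|Q(x_k)\|>\varepsilon$ for $k<N$. Taking the largest such $N$ proves both lower bounds. □

*Remark 3:* Take DAIS1 on $\mathcal C$ with the weights of [1]. For $\nu=7/8$, its worst-case count is $\Theta(\varepsilon^{-8})$, against $O(\varepsilon^{-32/7})$ for the ordinary secant. For $\nu=5/6$, the counts are $\exp(\Theta(\varepsilon^{-3}))$ and $O(\varepsilon^{-24/5})$. The slow problems satisfy the hypotheses of [1], and the two methods compared differ only in $w_k$.

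## IV. CONCLUSION

In DAIS1 and DAIS2, the inertial weight sets the scale on which $Q$ is sampled. For nonincreasing summable weights, condition (4) describes exactly which Hölder classes the methods can solve. For weights $(k+1)^{-p}$ with $p>1$, inertia also increases the worst-case iteration count on $\mathcal M$ and $\mathcal C$ near the threshold, and makes it exponential at the threshold. These worst-case results do not contradict the experiments in [1]. The weights in Theorem 3(ii) restore convergence for all solvable continuous monotone problems and leave the iterates on affine problems unchanged.

Two points remain open. We have no complete criterion for nonsummable weights when $q>1$, outside the range of Theorem 2. The bounds in Theorem 5(i) also match only when $E\ge4/\nu$.
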